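\documentclass[aps,prl,reprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bx}{{\bf x}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bG}{{\bf G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}

\title{Optimal escape paths in spherical quadratic landscapes
by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Louis-Sarrola, Ros and Urbani recently solved the weak-noise control
problem of leaving the ground state of a quadratic landscape on the sphere
and reaching a given overlap at time $\hat T$. We give a short proof of
their solution. One Cauchy--Schwarz inequality and one completed square
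determine the optimal paths in any dimension $N$, with no ansatz, and show
that they are optimal among all paths. When the top spectral gap is
positive, one change of variable gives the exponential approach to
equilibrium instantons, with its prefactors. For a GOE landscape with a
rank-one shift $J_0$, known limit theorems for the gap then imply that the
limits $N\to\infty$ and $\hat T\to\infty$ of the correlation profile
commute if and only if $J_0>1$. For $J_0<1$ we also prove the random
crossover at $\hat T=rN^{2/3}$ and, taking $N\to\infty$ first, the $1/r^2$
law for the averaged profile away from its jumps.
\end{abstract}

\maketitle

A system driven by weak noise leaves an energy minimum along a path of
least action~\cite{FW}. In mean-field glasses, such paths have been sought
by forcing the escape to take a fixed time and sending the dimension to
infinity~\cite{Rizzo,Charbonneau}. When the time is unrestricted, the escape
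is instead a relaxation run backwards, called an equilibrium
instanton~\cite{LI}. Do the two procedures select the same path?

Louis-Sarrola, Ros and Urbani~\cite{LRU} answered this question for the
spherical Sherrington--Kirkpatrick model~\cite{KTJ}. They found the optimal
path for every dimension and horizon, and deduced that the procedures agree
at long horizons only if the landscape is non-marginal. Their derivation
starts from a planar ansatz suggested by numerics. A minimum-energy-path
condition leaves $N-1$ candidate planes, and an envelope argument ranks
them. Paths outside this family are not compared analytically. The
long-horizon limit is then obtained by expanding a singular integral in four
regimes and two crossover windows.

Here we prove these results more directly. We bound the cost of an arbitrary
path from below, and read off the plane, the speed and the cost from the case
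of equality. A single estimate then replaces the six expansions and also
gives the shape of the instanton. The formulas are those of
Ref.~\cite{LRU}. What we add is the shorter argument, global optimality, and
a proof of the small-gap law that enters the disorder average.

\head{The control problem.}
Let $J$ be a real symmetric matrix of size $N\ge2$, with eigenvalues
$\lambda_1\le\dots\le\lambda_N$, orthonormal eigenvectors $\bv_\alpha$ and
gap $\delta=\lambda_N-\lambda_{N-1}$. The energy is
$H(\bm\sigma)=-\frac12\bm\sigma\cdot J\bm\sigma$ on the sphere
$\|\bm\sigma\|^2=N$, and $\nabla_S$ is the gradient on that sphere. Starting
from the ground state $\bm\tau=\sqrt N\bv_N$, a square-integrable tangent
field $\bm\pi$ drives the system by
$d\bm\sigma/dt=-\nabla_SH+\bm\pi$. We wish to find
\begin{equation}\label{eq:problem}
 \tilde v(q,\hat T)=
 \inf_{\bm\sigma(\hat T)\cdot\bm\tau=Nq}\;
 \frac1{2N}\int_0^{\hat T}\|\bm\pi\|^2\,dt
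\end{equation}
and the paths that attain it. For Langevin dynamics at temperature $T\to0$,
Freidlin--Wentzell theory~\cite{FW} gives the overlap $q$ the exponential
weight $e^{-N\tilde v/2T}$. As in Ref.~\cite{LRU}, this limit is taken first,
so all our statements concern \eqref{eq:problem}. For $q=1$ the constant path
costs nothing, and we fix $q\in[-1,1)$ from now on.

Set $s=t/\hat T$, $\bx=\bm\sigma/\sqrt N$, $\bp=\hat T\bm\pi/\sqrt N$ and
\[
 A=\hat T(\lambda_N-J),\quad \Delta=\hat T\delta,\quad
 \Theta_f=\arccos q .
\]
Then $A\bv_N=0$, and $A\ge\Delta$ on the orthogonal complement of $\bv_N$.
With a dot for $d/ds$, the control is $\bp=\dot\bx+\bG$ and the cost of a
path is $S/\hat T$, where
\begin{equation}\label{eq:S}
 S=\frac12\int_0^1\|\dot\bx+\bG\|^2ds,\quad
 \bG=A\bx-(\bx\cdot A\bx)\bx .
\end{equation}

\head{Gaussian landscapes.}
The random model is
\begin{equation}\label{eq:model}
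 J=W+\frac{J_0}{N}\mathbf 1\mathbf 1^{\mathsf T},
\end{equation}
with $J_0$ fixed and $W$ drawn from the Gaussian orthogonal ensemble (GOE)
with off-diagonal variance $1/N$. Since $J$ has a density, $\delta>0$ almost
surely. We use two known facts about $N\to\infty$, which are also inputs in
Ref.~\cite{LRU}.

(G1) If $J_0>1$, then $\delta\to\delta^{(\infty)}=J_0+J_0^{-1}-2>0$ in
probability (Theorem 2.1 of Ref.~\cite{CDF}).

(G2) If $J_0\le1$, then $g_N=N^{2/3}\delta$ converges in law to a random
variable $g\in(0,\infty)$, whose law is the same for all $J_0<1$. This is
Theorem 1.5 of Ref.~\cite{BV}: $g$ is the first gap of a stochastic Airy
operator, whose spectrum is shown there to be simple.

Theorems~\ref{th:exact} and~\ref{th:long} are deterministic and use neither
fact.

\head{Exact solution from a lower bound.}
Define
\[
 f(\theta)=\Delta\sin\theta\cos\theta,\qquad
 w(\theta)=\sqrt{u+f(\theta)^2},
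\]
where $u>0$ is fixed by
\begin{equation}\label{eq:u}
 \int_0^{\Theta_f}\frac{d\theta}{w(\theta)}=1 .
\end{equation}
As $u$ runs over $(0,\infty)$, the integral decreases strictly from $\infty$
to $0$, because $|f(\theta)|\le\Delta\theta$. So $u$ exists and is unique,
and it is smooth in $(\Theta_f,\Delta)$ by the implicit function theorem. Let
\begin{equation}\label{eq:Theta}
 \dot\Theta=w(\Theta),\quad \Theta(0)=0,\quad Y=w(\Theta)+f(\Theta).
\end{equation}
Condition \eqref{eq:u} says that $\Theta(1)=\Theta_f$.

\begin{theorem}\label{th:exact}
For every symmetric $J$, every $\hat T>0$ and every $q\in[-1,1)$, the
minimizers of \eqref{eq:problem} are exactly
\begin{equation}\label{eq:path}
 \begin{split}
 \bx&=\cos\Theta\,\bv_N+\sin\Theta\,\bv,\\
 \bp&=Y\,(-\sin\Theta\,\bv_N+\cos\Theta\,\bv),
 \end{split}
\end{equation}
where $\bv\perp\bv_N$ is a fixed unit vector with $J\bv=\lambda_{N-1}\bv$.
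The cost is given by
\begin{equation}\label{eq:cost}
 \hat T\,\tilde v(q,\hat T)=\int_0^{\Theta_f}(f+w)\,d\theta-\frac u2 .
\end{equation}
\end{theorem}

The proof has two steps.

\emph{The geometry.} Write any admissible path as
$\bx=\cos\theta\,\bv_N+\sin\theta\,\bm\xi$, with $\theta(s)\in[0,\pi]$ and
$\bm\xi(s)\perp\bv_N$ a unit vector, arbitrary at the poles. Since $\theta$
is the spherical distance to $\bv_N$, it is absolutely continuous and
$|\dot\theta|\le\|\dot\bx\|$. Put $a=\bm\xi\cdot A\bm\xi\ge\Delta$. By
Cauchy--Schwarz, $\|A\bm\xi\|\ge a$, and therefore
\begin{equation}\label{eq:CS}
 \begin{split}
 \|\bG\|^2&=\|A\bm\xi\|^2\sin^2\theta-a^2\sin^4\theta\\
 &\ge a^2\sin^2\theta\cos^2\theta\ \ge\ f(\theta)^2 .
 \end{split}
\end{equation}
The cross term $\dot\bx\cdot\bG$ in \eqref{eq:S} is the derivative of
$\frac12\bx\cdot A\bx$. It integrates to
$\frac12a(1)\sin^2\Theta_f\ge\int_0^{\Theta_f}f\,d\theta$. Hence
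\begin{equation}\label{eq:reduced}
 S\ge\int_0^{\Theta_f}f\,d\theta
 +\frac12\int_0^1\big[\dot\theta^2+f(\theta)^2\big]ds .
\end{equation}

\emph{The kinetics.} Since
$\dot\theta^2+f^2=(\dot\theta-w)^2+2w\dot\theta-u$, this reads
\begin{equation}\label{eq:square}
 S\ge\int_0^{\Theta_f}(f+w)\,d\theta-\frac u2
 +\frac12\int_0^1\big[\dot\theta-w(\theta)\big]^2ds .
\end{equation}
On the path \eqref{eq:path} every inequality is an equality and the last
integral vanishes. This proves \eqref{eq:cost}. Conversely, a minimizer must
have $\dot\theta=w(\theta)$, so $\theta=\Theta\in(0,\pi)$ for $0<s<1$. It
must also have $\|\dot\bx\|=|\dot\theta|$. As
$\|\dot\bx\|^2=\dot\theta^2+\sin^2\theta\,\|\dot{\bm\xi}\|^2$, the vector
$\bm\xi$ is constant. Equality in \eqref{eq:CS} forces $a=\Delta$, so
$\bm\xi$ is an eigenvector for $\lambda_{N-1}$. Finally,
$\bp=\dot\bx+\bG$ gives the stated control.\hfill$\square$

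Completing the square is Bogomolny's device~\cite{Bog}, and the constant $u$
plays the role of the energy in Maupertuis' principle, a standard tool for
rare events~\cite{HV,Cirigliano}. The scalar motion \eqref{eq:Theta} also
governs the optimal reversal of a uniaxial magnetic moment, which
Kwiatkowski \emph{et al.}~\cite{Kwiatkowski} solved with elliptic functions.

We have not used the forward--backward (FB) equations on which
Ref.~\cite{LRU} is based. In the End Matter we check that \eqref{eq:path}
solves them, with control Hamiltonian $Nu/2\hat T^2$. We also treat there the
variant in which a linear tilt replaces the constraint on $q$.

\head{Long horizons.}
An equilibrium instanton has zero control Hamiltonian. It climbs by reversed
gradient flow and descends freely, so its control is
$\bm\pi_{\rm eq}(\bm\sigma)=2\nabla_SH$ where $\bm\sigma\cdot\bm\tau>0$, and
zero elsewhere. Its cost is the Franz--Parisi potential~\cite{FP}
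$\tilde v_{\rm eq}=\delta(1-q^2)$ for $q\ge0$, and $\tilde v_{\rm eq}=\delta$
for $q\le0$. For $\delta>0$, the distance from equilibrium is measured by
\[
 \eps=\frac{\sqrt u}{2\Delta}.
\]
Define $n$ and $c$ by
\begin{equation}\label{eq:table}
 (n,c)=\begin{cases}
 \big(1,\sqrt{1-q^2}/q\big), & 0<q<1,\\
 (2,1), & q=0,\\
 \big(3,|q|/\sqrt{1-q^2}\big), & -1<q<0,\\
 (4,1), & q=-1 .
 \end{cases}
\end{equation}

\begin{theorem}\label{th:long}
Let $\delta>0$. Along an optimal path,
$\|\bm\pi-\bm\pi_{\rm eq}(\bm\sigma)\|\le2\delta\eps\sqrt N$. As
$\Delta\to\infty$ at fixed $q\in[-1,1)$,
\begin{equation}\label{eq:rates}
 \eps\sim(c\,e^{-\Delta})^{1/n},\qquad
 \tilde v-\tilde v_{\rm eq}\sim n\delta\,(c\,e^{-\Delta})^{2/n},
\end{equation}
where $\sim$ means that the ratio tends to one. Moreover, uniformly in
$s\in[0,1]$,
\begin{equation}\label{eq:kinks}
 \Theta(s)=\arctan(\eps e^{\Delta s})+\arctan(\eps^3e^{\Delta s})+O(\eps).
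\end{equation}
\end{theorem}

The proof is in the End Matter. For $q=-1$, the analogue of the correction to
the cost already appears in Ref.~\cite{Kwiatkowski}.

The first kink in \eqref{eq:kinks} solves the reversed flow $\dot\theta=f$.
The second, shifted by $\pi/2$, solves the free flow $\dot\theta=-f$. By
\eqref{eq:rates}, the arguments of the two arctangents are of order
$e^{\Delta(s-1/n)}$ and $e^{\Delta(s-3/n)}$. Call a time $s\in(0,1)$
\emph{regular} if $s\ne1/n,3/n$. At each regular time, the correlation
$C(s;\Delta)=\bx(s)\cdot\bx(0)=\cos\Theta(s)$ thus converges exponentially
fast in $\Delta$ to
\begin{equation}\label{eq:step}
 C_{\rm eq}(s)=\begin{cases}
 1,& s<1/n,\\ 0,& 1/n<s<3/n,\\ -1,& s>3/n .
 \end{cases}
\end{equation}
Prefactors can be read off as well. For example,
$C(s;\Delta)\sim e^{-\Delta(s-1/4)}$ when $q=-1$ and $1/4<s<1/2$.

\head{Mean-field instantons.}
The triple $(\Theta,Y,u)$ depends on $J$, $N$ and $\hat T$ only through
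$\Delta$. By \eqref{eq:u} and \eqref{eq:Theta}, it is a continuous function of
$\Delta\in[0,\infty)$ in the uniform norm. At $\Delta=0$ it equals
$(s\Theta_f,\Theta_f,\Theta_f^2)$.

\begin{theorem}\label{th:MF}
In the model \eqref{eq:model}, fix $q\in[-1,1)$ and a regular time $s$. The
following limits hold in probability.

(a) Let $J_0>1$. As $N\to\infty$, $(\Theta,Y,u)$ tends to its value at
$\Delta=\hat T\delta^{(\infty)}$, to which Theorem~\ref{th:long} applies. As
$N,\hat T\to\infty$, jointly or in either order, $C\to C_{\rm eq}(s)$.

(b) Let $J_0\le1$. For every $\hat T$, the $N\to\infty$ limit is the uniform
motion, with $Y=\Theta_f$ and $u=\Theta_f^2>0$. Moreover,
\begin{equation}\label{eq:noncommute}
 \begin{split}
 \lim_{\hat T\to\infty}\lim_{N\to\infty}C&=\cos(s\Theta_f),\\
 \lim_{N\to\infty}\lim_{\hat T\to\infty}C&=C_{\rm eq}(s).
 \end{split}
\end{equation}
\end{theorem}

\begin{proof}
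At fixed $\hat T$, (G1) gives $\Delta\to\hat T\delta^{(\infty)}$ in case (a),
and (G2) gives $\Delta\to0$ in case (b). Continuity in $\Delta$ gives the
limits $N\to\infty$. At fixed $N$, $\Delta\to\infty$ almost surely as
$\hat T\to\infty$. In case (a), $\Delta$ also diverges in the joint limit and
when $N\to\infty$ is taken first. Whenever $\Delta\to\infty$, the limit of
$C$ is \eqref{eq:step}.
\end{proof}

\head{The crossover beyond mean field.}
The two profiles in \eqref{eq:noncommute} are joined on horizons of order
$N^{2/3}$, a scale known from the relaxation of this model~\cite{FPS}. At a
regular time $s$, put
\[
 F_s(\Delta)=C(s;\Delta)-C_{\rm eq}(s),\quad
 M(s)=\int_0^\infty\!\Delta\,F_s(\Delta)\,d\Delta .
\]
The integral converges absolutely, since $F_s$ is bounded and decays
exponentially. An overline denotes the average over $J$.

\begin{theorem}\label{th:cross}
In the model \eqref{eq:model}, fix $J_0<1$, $q\in[-1,1)$ and $r>0$, and let
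$\hat T=rN^{2/3}$. As $N\to\infty$, $(\Theta,Y,u)$ converges in law to its
value at $\Delta=rg$, and the limiting path $\Theta$ is not deterministic.
There is a constant $b\in(0,\infty)$ such that, at every regular time,
\begin{equation}\label{eq:algebraic}
 \lim_{r\to\infty}\lim_{N\to\infty}
 r^2\Big[\,\overline{C(s;\Delta)}-C_{\rm eq}(s)\Big]=b\,M(s).
\end{equation}
The coefficient $M(s)$ vanishes for at most one regular time.
\end{theorem}

The proof is in the End Matter. Its mechanism, identified in
Ref.~\cite{LRU}, is that samples with $g$ of order $1/r$ have not yet reached
equilibrium. To count them, one needs the density of $g$ to vanish linearly at
zero. Perret and Schehr derived the corresponding law for the unitary
ensemble~\cite{PS1}, and supported the GOE law by heuristics and
numerics~\cite{PS2}. We deduce it from log-concavity.

\head{Discussion.}
The problem is solvable because of one property of quadratic landscapes. At a
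given distance from the ground state, the direction $\bv_{N-1}$ minimizes both
the energy and the norm of its gradient. The action \eqref{eq:S} sees the
landscape only through these two quantities, and turning away from a fixed
direction only adds kinetic cost. This is why the same great circle is optimal
for every horizon and every overlap, even when the path never reaches the
saddle. In rugged landscapes the two minima need not lie on a common geodesic,
so one should not expect the analogous bound to be attained.

\clearpage
\section*{End Matter: Recovering the FB system}

\head{Equations of motion.}
In rescaled variables, the FB system of Ref.~\cite{LRU} is
\[
 \dot\bx=-\bG+\bp,\qquad \dot\bp=(A-\bx\cdot A\bx)\bp+z\bx ,
\]
with a multiplier $z$. The first equation holds by construction. For the
second, $ww'=ff'$ and \eqref{eq:Theta} give the reduced equations
\[
 \dot\Theta=Y-f,\qquad \dot Y=f'Y=\Delta Y\cos2\Theta .
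\]
Write $\bp=Y\bx^\perp$ in \eqref{eq:path}. Then $\dot\bx^\perp=-w\bx$ and
$(A-\bx\cdot A\bx)\bx^\perp=f'\bx^\perp+f\bx$, so the second equation holds
with $z=-Y^2$. Also $\bG=f\bx^\perp$ and $Y(Y-2f)=u$. The control Hamiltonian
$\frac12\bm\pi\cdot(\bm\pi-2\nabla_SH)$ therefore equals $Nu/2\hat T^2$.

\head{Derivatives of the cost.}
By \eqref{eq:u}, the right side of \eqref{eq:cost} is stationary in $u$. We may
thus differentiate $\tilde v$ with $u/\hat T^2$ held fixed, in which case
$(f+w)/\hat T$ does not depend on $\hat T$. This gives
\begin{equation}\label{eq:derivatives}
 \frac{\partial\tilde v}{\partial\Theta_f}=\frac{Y(1)}{\hat T},\qquad
 \frac{\partial\tilde v}{\partial\hat T}=-\frac{u}{2\hat T^2}.
\end{equation}

\head{The tilted problem.}
Leave the endpoint free and add $\tilde\nu q$ to the cost, with
$\kappa=\tilde\nu\hat T$. The minimizers are then the optimal paths for those
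$\Theta_f\in[0,\pi]$ that minimize $\hat T\tilde v+\kappa\cos\Theta_f$. This
function is continuous, also at $\Theta_f=0$, because \eqref{eq:u} implies
$\sqrt u\le\Theta_f$. Its derivative is $Y(1)-\kappa\sin\Theta_f$, which equals
$\sqrt u>0$ at $\Theta_f=\pi$. So every minimizer is either the constant path
or a path \eqref{eq:path} with $Y(1)=\kappa\sin\Theta_f$. This is the terminal
condition of Ref.~\cite{LRU}.

\section*{Approach to equilibrium instantons}

We prove Theorem~\ref{th:long}. Since $\sqrt u\le\pi$, we have
$\Delta\eps\le\pi/2$. In particular, $\eps\to0$ as $\Delta\to\infty$.

\head{One estimate for all overlaps.}
Measure the angle from the nearest stationary point: write
$\Theta=k\pi/2+\varphi$ with $k\in\{0,1,2\}$ and $|\varphi|\le\pi/4$. For
$\zeta=\tan\varphi$, Eq.~\eqref{eq:Theta} becomes
\[
 \dot\zeta=\Delta\sqrt{\zeta^2+4\eps^2(1+\zeta^2)^2}.
\]
As $|\zeta|\le1$, we have $1\le(1+\zeta^2)^2\le1+3\zeta^2$. The radicand thus
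lies between $\zeta^2+4\eps^2$ and $(1+12\eps^2)(\zeta^2+4\eps^2)$. Define
\[
 L=2kK+\arsinh\frac{\zeta}{2\eps},\qquad K=\arsinh\frac1{2\eps},
\]
and note that $K=\log(1/\eps)+O(\eps^2)$. The function $L(s)$ starts at zero.
It is continuous when $k$ increases by one, since $\zeta$ then jumps from $1$
to $-1$. Between these times, $\Delta\le\dot L\le\Delta(1+6\eps^2)$. Using
$\Delta\eps\le\pi/2$, we obtain for all $s\in[0,1]$
\begin{equation}\label{eq:clock}
 0\le 2kK+\arsinh\frac{\tan\varphi}{2\eps}-\Delta s\le3\pi\eps .
\end{equation}
This bound is uniform in $q$. At $s=1$ and $k=1,2$, it also gives the relations
found in Ref.~\cite{LRU} for the windows around $q=0$ and $q=-1$.

\head{Rates of convergence.}
Take $s=1$, so that $k$ and $\varphi$ are fixed by $q$. The $\arsinh$ term in
\eqref{eq:clock} is zero if $\varphi=0$. Otherwise it is
$\sgn\varphi\,\log(|\tan\varphi|/\eps)+o(1)$. Hence
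\[
 \Delta=n\log(1/\eps)+\log c+o(1),
\]
with $n=2k+\sgn\varphi$ and $c=|\tan\varphi|^{\sgn\varphi}$, read as $1$ when
$\varphi=0$. These are the values in \eqref{eq:table}, and the first half of
\eqref{eq:rates} follows.

Next, the equilibrium control has rescaled amplitude $f+|f|$, and
\[
 0\le Y-(f+|f|)=w-|f|\le\sqrt u=2\Delta\eps .
\]
Multiplying by $\sqrt N/\hat T$ gives the bound on
$\bm\pi-\bm\pi_{\rm eq}$. Since
$\int_0^{\Theta_f}(f+|f|)\,d\theta=\hat T\tilde v_{\rm eq}$, the same inequality
and \eqref{eq:cost} show that $(\tilde v-\tilde v_{\rm eq})/\delta=O(1/\Delta)$.
At fixed $q$ this ratio is a function of $\Delta$ alone, with derivative
$-2\eps^2$ by \eqref{eq:derivatives}. Therefore
\[
 \frac{\tilde v-\tilde v_{\rm eq}}{\delta}
 =\int_\Delta^\infty2\eps(\Delta')^2\,d\Delta'
 \sim n\,(c\,e^{-\Delta})^{2/n}.
\]

\head{Shape of the instanton.}
By the definition of $L$, we have $\tan\varphi=\alpha-\beta$, where
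$\alpha=\eps e^{L-2kK}$ and $\beta=\eps^2/\alpha$. The smaller of $\alpha,\beta$
is at most $\eps$, so the larger is at most $1+\eps$, and
\[
 \Theta=\frac{k\pi}2+\arctan\alpha-\arctan\beta+O(\eps).
\]
By \eqref{eq:clock}, $\alpha=\eps^{2k+1}e^{\Delta s}$ and
$1/\beta=\eps^{2k-1}e^{\Delta s}$ up to factors $1+O(\eps)$. Such factors change
an arctangent by $O(\eps)$. Since $\pi/2-\arctan\beta=\arctan(1/\beta)$, this is
\eqref{eq:kinks} when $k=1$. When $k=0$, $\varphi\ge0$ gives $\beta\le\eps$, and
the second kink is $O(\eps^2\alpha)$. When $k=2$, $\varphi\le0$ gives
$\alpha\le\eps$, and the first kink is $\pi/2-O(\eps^2\beta)$. So
\eqref{eq:kinks} holds in these cases too.\hfill$\square$

\section*{Small gaps and the disorder average}

\head{The gap density near zero.}
We use Pr\'ekopa's theorem~\cite{Prekopa}: integrating an integrable log-concave
function over some of its variables gives a log-concave function of the others.
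Baslingker, Krishnapur and Madiman~\cite{BKM} used it to show that eigenvalue
gaps have log-concave laws; see also Ref.~\cite{Johnston}. We follow their
argument after removing one repulsion factor.

\begin{lemma}
For $J_0<1$, the variable $g$ has a density $y\rho(y)$ on $(0,\infty)$, where
$\rho$ is nonincreasing and $b=\rho(0^+)$ is finite and positive.
\end{lemma}

\begin{proof}
By (G2) we may take $J_0=0$. The ordered eigenvalues then have a density
proportional to~\cite{Mehta}
\[
 e^{-N\sum_i\lambda_i^2/4}\prod_{i<j}(\lambda_j-\lambda_i).
\]
Delete the factor $\lambda_N-\lambda_{N-1}$. Consider what remains on the convex
set $\lambda_1<\dots<\lambda_{N-2}<\min(\lambda_{N-1},\lambda_N)$, extended by
zero outside it. This function is log-concave, and is symmetric in
$\lambda_{N-1}$ and $\lambda_N$. Its marginal in
$y=N^{2/3}(\lambda_N-\lambda_{N-1})$ is thus log-concave and even, hence
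nonincreasing for $y>0$. So $g_N$ has density $y\rho_N(y)$, with $\rho_N$
log-concave and nonincreasing. Normalization gives $\rho_N(y)\le2/y^2$.

By Helly's selection theorem, a subsequence of $\rho_N$ converges pointwise on
$(0,\infty)$ to a nonincreasing log-concave function $\rho$. Bounded convergence
on compact subintervals, together with (G2), shows that $y\rho(y)$ is the density
of $g$. In particular, $\rho(2y_0)>0$ for some $y_0>0$. For $0<y<y_0$,
monotonicity and log-concavity give
\[
 \rho(2y_0)\le\rho(y)\le\frac{\rho(y_0)^2}{\rho(2y_0-y)}
 \le\frac{\rho(y_0)^2}{\rho(2y_0)} .
\]
Hence $0<b<\infty$.
\end{proof}

\head{Proof of Theorem~\ref{th:cross}.}
Here $\Delta=rg_N$, so convergence in law follows from (G2) and continuity in
$\Delta$. By \eqref{eq:u}, the initial speed $\dot\Theta(0)=\sqrt u$ is strictly
decreasing in $\Delta$. Since $g$ has a density, the limiting path is not
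deterministic.

The function $F_s$ is bounded and continuous, so the Lemma gives
\[
 r^2\lim_{N\to\infty}\overline{F_s(rg_N)}
 =\int_0^\infty\rho(\Delta/r)\,\Delta\,F_s(\Delta)\,d\Delta .
\]
As $\rho\le b$, the right side tends to $bM(s)$ by dominated convergence. This is
\eqref{eq:algebraic}.

Finally, $C(s;\Delta)$ lies in $(-1,1)$ and decreases strictly in $s\in(0,1)$.
Thus $M<0$ where $C_{\rm eq}=1$, and $M>0$ where $C_{\rm eq}=-1$. On the interval
where $C_{\rm eq}=0$, $M$ is strictly decreasing. It therefore has at most one
zero.\hfill$\square$

\end{document}
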